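# How Far Can In-Context Learning Extrapolate? Horizon, Regret, and Error Exponent for Exchangeable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is pretrained on $N$ sequences of length $m$ and then run on a sequence of length $n>m$. We study three questions for exchangeable data over $k$ tokens, with no assumption on the task prior. (a) Up to what length can it match the Bayesian predictor that knows the prior? (b) How much must it lose beyond that length? (c) Does cross-entropy pretraining extrapolate optimally? For (a), we show that the answer is, up to universal constants,
$$n_*=\frac mk\,\min\Big\{m,\ k+\log\frac{N}{(m/k)^{(k-1)/2}}\Big\},$$
whenever $m\ge k$ and $N\ge(m/k)^{(k-1)/2}$. Below a constant fraction of $n_*$, the cumulative excess log-loss is exponentially small in $kn_*/n$. For (b), the minimax excess loss beyond $n_*$ is $\frac{k-1}{2}\log(n/n_*)\pm O(k)$. For (c), maximum likelihood over Bayesian predictors attains the exact minimax exponent in total variation. For fixed $k$ and $n/m$, with $\log m\ll\log N\ll m$, the optimal error is $N^{-m/(2n)+o(1)}$.

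## 1 Introduction

When each training sequence comes from its own latent task, the ideal next-token predictor averages the predictions of all tasks under the posterior. This rule, Bayesian model averaging (BMA), is a standard account of in-context learning (ICL). In this account, pretraining learns the prior.

Pretraining sees the prior only through sequences of limited length. A longer prompt locates its task more precisely, so the correct prediction depends on finer features of the prior. Trained models often degrade on inputs longer than their training sequences (Anil et al., 2022). To know how much of this is avoidable, we need the limit imposed by the data.

We study this limit for all exchangeable processes on a finite alphabet. **(a)** Up to what length can the Bayesian predictor be learned? **(b)** What is the smallest possible loss beyond that length? **(c)** Is the cross-entropy objective enough to extrapolate optimally? To our knowledge, the minimax answers were not known for any alphabet size.

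For **(a)** and **(b)**, we determine the minimax regret at every length up to an additive $O(k)$ (Theorem 4.2), and show that it is exponentially small well inside the horizon $n_*$ (Theorem 4.3). Multiplying the usable length by a large factor $\rho$ requires $m\gtrsim k\rho$ and costs a factor $e^{\Theta(k\rho)}$ in the number of sequences. Unlimited data reach length of order $m^2/k$ and no further.

For **(c)**, we prove that one maximum likelihood fit is minimax in total variation at all lengths, up to a factor polynomial in $n$ for fixed $k$ (Theorem 5.1). This gives the exact error exponent. Under a stronger sample size condition, the same fit reaches the horizon up to a constant (Proposition 5.3).

## 2 Related Work

**In-Context Learning.** Müller et al. (2022) train transformers to approximate Bayesian predictors. Jeon et al. (2024) split the Bayes error into a part across sequences and a part within a sequence. Cannella et al. (2026) explain length generalization in Poisson empirical Bayes through fractional posteriors. Furuya et al. (2026) prove length-independent bounds for transformers under regularity conditions on the inputs and the target. We allow an arbitrary prior and compete with its exact Bayesian predictor at the longer length.

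**Learning Populations of Parameters.** The closest results are those of Tian et al. (2017) and Vinayak et al. (2019) for $k=2$. They estimate the prior in Wasserstein distance at the optimal rate $(m\min\{m,\log N\})^{-1/2}$, for $m\le N^{2/9-\epsilon}$. For priors supported away from $0$ and $1$, this implies a total variation error $O(\sqrt{n/n_*})$ at length $n$. In that special case, it already shows that lengths $o(n_*)$ are attainable. We obtain exponential decay and its exact exponent, a converse at length $n$, log-loss guarantees without support restrictions, and the dependence on $k$. Li et al. (2015) study transportation distance on larger alphabets.

**Extrapolation and Polynomial Methods.** Extrapolation by a logarithmic factor also occurs in predicting unseen species (Orlitsky et al., 2016). The exponent $m/(2n)$ has an analogue in Gaussian deconvolution of supersmooth densities (Butucea and Tsybakov, 2008). Our proofs use several classical tools: moment matching (see Wu and Yang, 2020), prior-mass bounds on Bayesian regret (Barron, 1998), kernels of Jackson and de la Vallée Poussin type, and the spectrum of the Dirichlet posterior operator (Derriennic, 1985; Khare and Zhou, 2009).

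## 3 Preliminary

**Notation.** Let $k\ge2$, $d=k-1$, $[k]=\{1,\dots,k\}$, and $\log_+t=\max\{\log t,0\}$. The symbols $c,C$ denote positive universal constants that may change between occurrences. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\chi(P,Q)=\sum_xP(x)^2/Q(x)$. Jensen's inequality gives $\mathrm{KL}(P\|Q)\le\log\chi(P,Q)$. Mutual information is denoted by $I$.

**Exchangeable Sequences and BMA.** By de Finetti's theorem, every infinite exchangeable sequence over $[k]$ has marginals
$$P_\pi^n(x)=\int\prod_{t=1}^n\theta_{x_t}\,\pi(\mathrm d\theta),\qquad x\in[k]^n,$$
for a prior $\pi$ on the probability simplex. A token may also encode a covariate–response pair. The perfectly pretrained predictor is the BMA rule $P_\pi(x_t\mid x_{<t})=\int\theta_{x_t}\,\pi(\mathrm d\theta\mid x_{<t})$ (Xie et al., 2022; Zhang et al., 2023, Proposition 4.1).

**Performance Metrics.** A learner observes $N$ independent sequences $X^{(1)},\dots,X^{(N)}\sim P_\pi^m$ and returns any distribution $\hat P$ on $[k]^n$. Define
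$$R_{\rm KL}(n)=\inf_{\hat P}\sup_\pi\mathbb E\,\mathrm{KL}(P_\pi^n\|\hat P),\qquad R_{\rm TV}(n)=\inf_{\hat P}\sup_\pi\mathbb E\,\mathrm{TV}(P_\pi^n,\hat P).$$
By the chain rule, $R_{\rm KL}(n)$ is the minimax regret against BMA with the true prior, that is, the excess next-token log-loss summed over $n$ positions.

## 4 The Extrapolation Horizon

Set
$$\Lambda=\log N-\frac d2\log\frac mk,\qquad B=\min\{m,\ k+\Lambda\},\qquad n_*=\frac{mB}{k}.$$

**Assumption 4.1.** We have $m\ge k$ and $\Lambda\ge0$.

The assumption gives $k\le B\le m$. It asks for about one pretraining sequence per task distinguishable at length $m$. With far fewer sequences, even the training length cannot be learned, because $R_{\rm KL}(m)\ge-\Lambda/2-Ck$ (Appendix C.3).

**Theorem 4.2 (Regret at Every Length).** Under Assumption 4.1, for all $n\ge1$,
$$\Big|R_{\rm KL}(n)-\frac{k-1}{2}\log_+\frac n{n_*}\Big|\le Ck.$$
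The upper bound is attained by BMA with a learned prior that does not depend on $n$.

Without pretraining, the minimax regret for $n\ge k$ is $\frac d2\log(n/k)\pm O(k)$ (cf. Krichevsky and Trofimov, 1981). Pretraining therefore postpones this logarithmic growth from length $k$ to length $n_*$. The proof is in Appendix C.1.

**Theorem 4.3 (Regret Inside the Horizon).** Under Assumption 4.1, for $m<n\le n_*$,
$$c\exp\Big(-C\,\frac{m\min\{m,\log N\}}{n}\Big)\le R_{\rm KL}(n)\le\exp\Big(Ck-c\,\frac{kn_*}{n}\Big).$$
If also $N\ge(m/k)^d$, then $\log(1/R_{\rm KL}(n))$ is of exact order $kn_*/n$ for $m<n\le cn_*$.

Together, the theorems show that the regret is at most $e^{-k}$ for $m<n\le cn_*$ and at least $k$ for $n\ge Cn_*$. This identifies $n_*$ as the horizon. The proof is in Appendix C.2.

The learner averages the Jeffreys posteriors of the pretraining sequences. This average is a blurred copy of the prior, and the blur can be inverted stably on polynomials of degree up to about $\sqrt{mB}$. These polynomials determine the law of about $mB/k$ tokens.

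## 5 Analysis of Cross-Entropy Pretraining

### 5.1 Pretraining Algorithm

We minimize the next-token cross-entropy over all BMA predictors:
$$\hat\pi_{\rm ML}\in\arg\min_{\pi'}\ -\sum_{i=1}^N\sum_{t=1}^m\log P_{\pi'}\big(X^{(i)}_t\mid X^{(i)}_{<t}\big).\tag{5.1}$$
The algorithm has no tuning parameter and does not use $n$. Our results hold for any measurable choice of minimizer.

### 5.2 Performance Guarantee

Let $\beta_l(t)=\binom{2t}{t+l}\big/\binom{2t}{t}$, which is zero for $l>t$. Define
$$J=\min\{l\ge1:N\beta_l(m)\le1\}\le m+1.$$

**Theorem 5.1.** For all $k\ge2$, $N\ge1$ and $n>m\ge1$,
$$\frac{c\sqrt{\beta_J(n)}}{(2n+1)^2}\le R_{\rm TV}(n)\le\sup_\pi\mathbb E\,\mathrm{TV}(P_\pi^n,P^n_{\hat\pi_{\rm ML}})\le(2n+1)^{2k}\sqrt{\beta_J(n)}.$$
Moreover, $R_{\rm KL}(n)\ge c\,\beta_J(n)$.

The index $J$ is the first polynomial degree that the pretraining data cannot detect. The theorem says that this degree governs the error at every longer length.

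**Corollary 5.2 (Exact Exponent).** Fix $k$, let $m\to\infty$, and let $n/m\to\rho\in(1,\infty)$. Put $\psi(s)=(1+s)\log(1+s)+(1-s)\log(1-s)$ on $[0,1]$.

1. If $\log m=o(\log N)$ and $\log N=o(m)$, then $R_{\rm TV}(n)=N^{-1/(2\rho)+o(1)}$.
2. If $(\log N)/m\to\gamma\in(0,\infty]$, then $-m^{-1}\log R_{\rm TV}(n)\to\frac\rho2\psi(s/\rho)$, where $\psi(s)=\min\{\gamma,\log4\}$.

In both cases, (5.1) attains the exponent.

Thus doubling the length changes the rate from $N^{-1/2}$ to $N^{-1/4}$ in the first regime. The exponent stops improving at $N\approx4^m$. Near the horizon, the polynomial factor in Theorem 5.1 matters, and the next result removes it.

**Proposition 5.3.** If $n\ge m\ge k$ and $N\ge(m/k)^{3d}$, then for every prior $\pi$,
$$\mathbb E\,\mathrm{TV}(P_\pi^n,P^n_{\hat\pi_{\rm ML}})\le\exp(Ck-ckn_*/n).$$

The proofs for this section are in Appendix D.

# Appendix

## A Conclusion

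We determined the extrapolation horizon for exchangeable sequences up to universal constants, the regret beyond it up to $O(k)$, and the exact total variation exponent. The lower bounds apply to every architecture and training method. The upper bounds use Bayesian predictors and make no claim about computational cost or trained transformers. The exact constant in the KL exponent remains open, as does the extension to mixtures of Markov chains.

## B The Posterior Operator

### B.1 Spherical Parameterization

Let $S$ be the unit sphere in $\mathbb R^k$, with uniform probability measure $\sigma$. A point $u\in S$ represents the task $\theta=(u_1^2,\dots,u_k^2)$. Under $\sigma$, this task has the Jeffreys law $\mathrm{Dirichlet}(1/2,\dots,1/2)$.

Every probability measure on $S$ defines a prior. Conversely, we lift a prior to $S$ by attaching independent uniform signs to the $\sqrt{\theta_i}$. Write $P_u^n(x)=\prod_tu_{x_t}^2$ and, for a signed measure $\mu$, $P^n_\mu=\int P_u^n\,\mu(\mathrm du)$. We identify $f\in L^2(\sigma)$ with $f\sigma$, so that $\|P_f^n\|_1\le\|f\|_2$.

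For $\varphi:[k]^n\to[-1,1]$, let $F_\varphi(\zeta)=\sum_x\varphi(x)\prod_t\zeta_{x_t}^2$. Then
$$\|P_\mu^n\|_1=\sup_\varphi\int F_\varphi\,\mathrm d\mu,\qquad |F_\varphi(\zeta)|\le\Big(\sum_i|\zeta_i|^2\Big)^n\quad(\zeta\in\mathbb C^k).\tag{B.1}$$

Let $\mathrm{Cap}(w,r)=\{u\in S:|u-w|\le r\}$, and let $v(r)$ be its measure. The polar angle has density proportional to $\sin^{d-1}$, which gives
$$v(r)\le(Cr)^d\quad(r>0),\qquad v(r)\ge(cr)^d\quad(0<r\le2).\tag{B.2}$$
Define the cap average $A_r\mu(w)=\mu(\mathrm{Cap}(w,r))/v(r)$.

The polynomials of degree at most $\ell$ in $u$, restricted to $S$, form a space of dimension $\delta_\ell$, where $\binom{\ell+d}{d}\le\delta_\ell\le2\binom{\ell+d}{d}$. Its reproducing kernel $Z_\ell(\langle u,w\rangle)$ has degree $\ell$ and satisfies $Z_\ell(1)=\|Z_\ell(\langle u,\cdot\rangle)\|_2^2=\delta_\ell$.

A *zonal operator of degree at most $\ell$* has the form $K\mu(u)=\int\kappa(\langle u,w\rangle)\,\mu(\mathrm dw)$, with $\kappa$ a polynomial of degree at most $\ell$. Its norm on $L^2(\sigma)$ is at most $\|\kappa\|_1=\int|\kappa(\langle u,w\rangle)|\,\sigma(\mathrm dw)$.

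### B.2 Spectrum and Inversion

Let $\mathcal P_l\subset L^2(\sigma)$ consist of the polynomials of degree at most $l$ in $\theta$. Let $\mathcal H_l$ be the orthogonal complement of $\mathcal P_{l-1}$ in $\mathcal P_l$, with $\mathcal P_{-1}=\{0\}$. For a signed measure $\mu$, define $\mu_l\in\mathcal H_l$ by $\langle\mu_l,h\rangle=\int h\,\mathrm d\mu$ for all $h\in\mathcal H_l$. Put $\mu_{\le j}=\sum_{l\le j}\mu_l$.

If $\mu$ is invariant under sign changes and $K$ is zonal of degree at most $2j$, then
$$K\mu=K\mu_{\le j}.\tag{B.3}$$
Indeed, on both sides we may average the kernel over the signs of $w$, and the averaged kernel lies in $\mathcal P_j$.

For $x\in[k]^n$, let $q_x(u)=P_u^n(x)/P_\sigma^n(x)$ be the Jeffreys posterior density. Define $M_n\mu=\sum_xP^n_\mu(x)q_x$. The next fact is classical, and we include its short proof.

**Proposition B.1.** Let $\lambda_l(n)=\prod_{i<l}\frac{n-i}{n+k/2+i}$. Then
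$$M_n\mu=\sum_{l\le n}\lambda_l(n)\mu_l,\qquad\sum_x\frac{P_\mu^n(x)^2}{P_\sigma^n(x)}=\sum_{l\le n}\lambda_l(n)\|\mu_l\|_2^2.\tag{B.4}$$

*Proof.* The operator $M_n$ is self-adjoint on $L^2(\sigma)$. The value $M_nf(u)$ is the expectation, under $x\sim P_u^n$, of the posterior mean of $f$.

Let $y_i$ be the token counts of $x$ and take $f=\theta^\alpha$ with $|\alpha|=l$. In rising factorials, the posterior mean is $\prod_i(y_i+\frac12)^{\overline{\alpha_i}}\big/(n+\frac k2)^{\overline l}$. Expand it in falling factorials and use $\mathbb E\prod_iy_i^{\underline{\gamma_i}}=n^{\underline{|\gamma|}}\theta^\gamma$. This shows that $M_n-\lambda_l(n)$ maps $\mathcal P_l$ into $\mathcal P_{l-1}$.

By self-adjointness, $M_n$ preserves $\mathcal H_l$, so it acts there as $\lambda_l(n)$. Both identities follow because $P_\mu^n=P^n_{\mu_{\le n}}$. ∎

Under Assumption 4.1, fix $j=\lfloor\sqrt{mB}/4\rfloor\le m/4$ and define
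$$\bar q=\frac1N\sum_{i=1}^Nq_{X^{(i)}},\qquad\hat g=\sum_{l\le j}\frac{\bar q_l}{\lambda_l(m)},\qquad\eta=\|\hat g-\pi_{\le j}\|_2.$$

**Proposition B.2.** We have
$$\max_{x\in[k]^m}\|q_x\|_2^2\le C^k(m/k)^{d/2},\qquad\lambda_j(m)^{-1}\le e^{B/8+k/2},\qquad\mathbb E\eta^2\le C^ke^{-B/2}.$$

*Proof.* For $x$ with counts $y_i$,
$$P_\sigma^m(x)=\frac{\Gamma(k/2)\prod_i\Gamma(y_i+1/2)}{\Gamma(1/2)^k\,\Gamma(m+k/2)},\qquad\max_uP_u^m(x)=\prod_i(y_i/m)^{y_i}.$$
Stirling's formula gives $\Gamma(y+\frac12)\ge c(y/e)^y$, $\Gamma(k/2)\ge c^kk^{d/2}$, and $\Gamma(m+\frac k2)\le C(m/e)^m(2m)^{d/2}$. The first bound follows from $\|q_x\|_2^2\le\|q_x\|_\infty$. For the second,
$$\log\frac1{\lambda_j(m)}\le\sum_{i<j}\frac{2i+k/2}{m-i}\le\frac{2j^2+jk}{m}\le\frac B8+\frac k2.$$
Since $\mathbb E\bar q=M_m\pi$, we have $\mathbb E\hat g=\pi_{\le j}$. The eigenvalues decrease in $l$, so
$$\mathbb E\eta^2\le\lambda_j(m)^{-2}\max_x\|q_x\|_2^2/N\le C^ke^{B/4-\Lambda}.$$
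Finally, $\Lambda\ge B-k$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

Steps 1 and 2 prove the upper bound. Steps 3 and 4 prove the lower bound.

**Step 1: Construct a positive kernel at the resolution of the horizon.**

Let $r=\sqrt{k/n_*}=k/\sqrt{mB}\le1$ and $a=1+\lfloor2j/k\rfloor$. Since $1/r\le4(j+1)/k\le4a$ and $a\le1+1/(2r)$, we have $1/4\le ar\le3/2$. With $\phi$ the angle between $u$ and $w$, consider
$$g=\Big(\frac{\sin(a\phi/2)}{a\sin(\phi/2)}\Big)^{2k}.$$
This is a nonnegative polynomial in $\langle u,w\rangle$ of degree $k(a-1)\le2j$. It satisfies $g\le\min\{1,\,2/(a|u-w|)\}^{2k}$. Summing over dyadic shells and using (B.2),
$$\int g\,\mathrm d\sigma\le\sum_{i\ge0}4^{-ki}\,v(2^{i+2}/a)\le(Cr)^d.$$
If $|u-w|\le r$, then $a\phi/2\le\pi/4$, and hence $g\ge c^k$.

Let $K$ be the zonal operator with kernel $g/\int g\,\mathrm d\sigma$. Then $f=K\pi$ is a probability density, and (B.2) gives
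$$A_r\pi\le C^kf.\tag{C.1}$$

**Step 2: Learn the prior.**

Put $\hat f=K\hat g$. By (B.3), $\|\hat f-f\|_2\le\eta$, so $\int\hat f_+\,\mathrm d\sigma\le1+\eta$. Let $\tilde f$ be the probability density proportional to $1+\hat f_+$. Since $f\le\hat f_++|f-\hat f|$,
$$\int\frac{f^2}{\tilde f}\,\mathrm d\sigma\le(2+\eta)\big(2(1+\eta)+2\eta^2\big)\le4(1+\eta)^3.$$
The learned prior is $\tilde\pi=A_{2r}\tilde f$. By Lemma E.2 and (C.1), for every $n$,
$$\chi(P_\pi^n,P^n_{\tilde\pi})\le C^k\max\{1,n/n_*\}^{d/2}(1+\eta)^3.\tag{C.2}$$
Proposition B.2 and Jensen's inequality give $\mathbb E\log(1+\eta)\le Ck$. Taking logarithms and expectations in (C.2) proves the upper bound.

**Step 3: Construct a random prior with few atoms.**

Let $\varrho=\sqrt{B/m}\le1$, $L=\lceil1/v(\varrho)\rceil$, and $\ell=\lceil C_0B\rceil$. The universal constant $C_0\ge2$ is chosen in Step 4.

Let $b$ be the uniform distribution on $\mathrm{Cap}(e_1,\varrho)$. Consider the probability measures on this cap that agree with $b$ on all polynomials in $u$ of degree at most $\ell$. They form a compact, convex, metrizable set in the weak topology.

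Each extreme point has at most $\delta_\ell$ support points. Otherwise, it gives positive mass to $\delta_\ell+1$ disjoint sets. A nonzero linear combination of its restrictions to these sets annihilates all the polynomials, and adding and subtracting a small multiple contradicts extremality.

Choquet's theorem states that every point of such a set is the mean of a random extreme point (Phelps, 2001). So there is a random measure $\nu$ in the set, with at most $\delta_\ell$ atoms, such that $\mathbb E\nu=b$.

Take independent copies $\nu_1,\dots,\nu_L$ and independent Haar rotations $U=(U_1,\dots,U_L)$. Write $\omega=(U_i,\nu_i)_{i\le L}$ and use the prior $L^{-1}\sum_iU_i\nu_i$. Each sequence is generated by drawing a uniform label $i$, a task from $U_i\nu_i$, and then its tokens.

Let $(\iota,u,X)$ be the label, task and tokens of the test sequence. Marginally, $u\sim\sigma$. Let $\mathcal D$ consist of $U$, the pretraining sequences and their labels. The average risk of any learner is at least
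$$H(X\mid\mathcal D)-H(X\mid\omega)=I(X;\omega)-I(X;\mathcal D)\ge I(X;u)-\log(L\delta_\ell)-I(u;\mathcal D).\tag{C.3}$$
Here we used data processing, the identity $I(X;u)=I(X;\omega)+I(X;u\mid\omega)$, and the fact that $u$ takes at most $L\delta_\ell$ values given $\omega$.

By (B.2) and $B\ge k$,
$$\log(L\delta_\ell)\le d\log\frac1\varrho+d\log\frac Bk+Ck=\frac d2\log\frac{n_*}k+Ck.$$
Lemma E.3 gives $I(X;u)\ge\frac d2\log(n/k)-Ck$. Since the risk is also nonnegative, it remains to prove $I(u;\mathcal D)\le2$.

**Step 4: Bound the information supplied by pretraining.**

Given $U$, the density of $u$ is an average of $L$ independent uniform cap densities. Its expected squared $L^2$ norm is at most $1+1/(Lv(\varrho))\le2$. Hence $I(u;U)\le\log2$.

Given $U$ and the labels, only the sequences with label $1$ carry information about $\nu_1$. They are i.i.d. given $\nu_1$, and their expected number is $N/L$. With $Y\sim P^m_{U_1\nu_1}$, we obtain
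$$I(u;\mathcal D\mid U)\le I(\iota,\nu_\iota;\mathcal D\mid U)=I(\nu_1;\mathcal D\mid U)\le\frac NL\,I(\nu_1;Y\mid U_1).\tag{C.4}$$

If $B=m$, then $\ell\ge2m$. The law of $Y$ given $U_1$ does not depend on $\nu_1$, and (C.4) vanishes for every $N$.

Otherwise $B=k+\Lambda$, and
$$N/L\le Nv(\varrho)\le e^\Lambda C^d(B/k)^{d/2}\le e^{CB}.$$
Fix $U_1$ and put $w=U_1e_1$. For $u'\in\mathrm{Cap}(w,\varrho)$ and complex $z$ with $|z|=2$,
$$\sum_i|w_i+z(u'_i-w_i)|^2=1+(|z|^2-\operatorname{Re}z)\,|u'-w|^2\le1+6\varrho^2.$$
Apply (B.1) at length $m$ and Cauchy's estimate in $z$. The degree-$\ell$ Taylor polynomial of $F_\varphi$ at $w$ approximates $F_\varphi$ on the cap within $\tau=2^{-\ell}e^{6B}$. Moment matching therefore gives
$$\mathrm{TV}(P^m_{U_1\nu_1},P^m_{U_1b})\le\tau.$$

Next apply Lemma E.2 with $r=\varrho$ and $f$ uniform on $\mathrm{Cap}(w,2\varrho)$. The integral in that lemma is at most $v(2\varrho)/v(\varrho)\le C^k$. This yields a law $G$, depending only on $U_1$, with
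$$\chi(P^m_{U_1\nu_1},G)\le C^k(B/k)^{d/2}\le e^{CB}.$$
The conditional information is at most the expected divergence from the reference law $(1-\tau)P^m_{U_1b}+\tau G$. For $C_0$ large we have $\tau\le1/2$, and Lemma E.1 bounds (C.4) by
$$e^{CB}\cdot4\sqrt{2\tau}\,\big(1+CB+\log(1/\tau)\big).$$
The constants here do not depend on $C_0$, so a large enough $C_0$ makes this at most $1$. Thus $I(u;\mathcal D)\le1+\log2$. ∎

### C.2 Proof of Theorem 4.3

We replace the positive kernel by a more accurate signed one, convert total variation to log-loss, and then prove the lower bound.

**Step 1: Approximate the length-$n$ law using low-degree information.**

Let $a=\lfloor j/3\rfloor$, and let $V$ be the zonal operator with kernel $\kappa=Z_{4a}Z_{2a}/\delta_{2a}$. Its degree is $6a\le2j$. The reproducing property of $Z_{4a}$ shows that $Vp=p$ for every polynomial $p$ in $u$ of degree at most $2a$. Cauchy–Schwarz gives
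$$\|\kappa\|_1\le\sqrt{\delta_{4a}/\delta_{2a}}\le2^{k/2}.$$

Fix $\varphi:[k]^n\to[-1,1]$ and $u\in S$. With $\xi$ a uniform unit vector orthogonal to $u$, define the even trigonometric polynomial
$$\bar F(z)=\mathbb E_\xi F_\varphi(u\cos z+\xi\sin z).$$
For complex $z$, we have $\sum_i|u_i\cos z+\xi_i\sin z|^2=\cosh(2\operatorname{Im}z)$. So (B.1) gives $|\bar F(z)|\le e^{2n(\operatorname{Im}z)^2}$.

Apply Lemma E.4 with $\ell=2a+1$ and $y=\ell/(4n)$, and take the even part of the approximant. This gives a polynomial $p$ of degree at most $2a$ with
$$\sup_{z\in\mathbb R}|\bar F(z)-p(\cos z)|\le3e^{-(2a+1)^2/(8n)}\le3e^{-cmB/n},$$
because $2a+1\ge(j+1)/3\ge\sqrt{mB}/12$.

The kernel is zonal, so $VF_\varphi(u)$ is unchanged when $F_\varphi(w)$ is replaced by $\bar F(\arccos\langle u,w\rangle)$. Moreover, $V$ reproduces $p(\langle u,\cdot\rangle)$, and $\bar F(0)=F_\varphi(u)$. Therefore
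$$|VF_\varphi(u)-F_\varphi(u)|\le3(1+2^{k/2})e^{-cmB/n}.$$
By (B.1) and symmetry of the kernel, every prior satisfies
$$\|P_\pi^n-P^n_{V\pi}\|_1\le C^ke^{-cmB/n}.\tag{C.5}$$

**Step 2: Control the log-loss.**

Let $\pi'$ minimize $\|P^n_{\pi'}-P^n_{V\hat g}\|_1$ over priors, and put $\tau=\mathrm{TV}(P_\pi^n,P^n_{\pi'})$. By (B.3), (C.5), Proposition B.2 and $n\ge m$,
$$\mathbb E\tau\le\mathbb E\|P_\pi^n-P^n_{V\hat g}\|_1\le C^ke^{-cmB/n}+2^{k/2}\,\mathbb E\eta\le C^ke^{-cmB/n}.$$
Set $\varepsilon=\frac12e^{-mB/n}$, and predict by BMA with prior $(1-\varepsilon)\pi'+\varepsilon\tilde\pi$.

For $n\le n_*$, (C.2) gives $\log\chi(P^n_\pi,P^n_{\tilde\pi})\le Ck+3\eta$. By Lemma E.1 and Cauchy–Schwarz, the risk is at most
$$4\sqrt{\mathbb E\tau+\varepsilon}\,\big(C^k+mB/n\big)\le C^ke^{-cmB/n}.$$
Since $mB=kn_*$, this is the upper bound.

**Step 3: Prove the lower bound.**

Write $\beta_l(t)=\prod_{i<l}\frac{t-i}{t+1+i}$. For $l\le t$,
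$$e^{-6l^2/t}\le\beta_l(t)\le e^{-l^2/(2t)}.\tag{C.6}$$
The upper estimate follows by applying $\log s\le s-1$ to each factor. For $l\le t/2$, the same inequality applied to the reciprocals gives the lower estimate. For $l>t/2$, use $\beta_l(t)\ge4^{-t}$.

Hence $J\le1+\min\{m,\sqrt{2m\log N}\}$. The bound $R_{\rm KL}(n)\ge c\beta_J(n)$, proved independently in Appendix D.1, now gives the stated lower bound.

If $N\ge(m/k)^d$, then $\log N\le2\Lambda$, so $\min\{m,\log N\}\le2B$. This proves the last assertion. ∎

### C.3 Necessity of the Sample Size Condition

Take the prior to be uniform on $2N$ independent points from $\sigma$, denoted collectively by $\omega$. Let $\mathcal D$ reveal the pretraining data, their labels, and $N$ of the points. The revealed indices are chosen from the labels alone and include every index used in pretraining.

Let $X$ be a test sequence of length $m$, and let $E$ indicate that its task is unrevealed. Then $E$ is a fair bit independent of $(\omega,\mathcal D)$. The risk is at least
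$$I(X;\omega\mid\mathcal D)\ge I(X;\omega\mid\mathcal D,E)-\log2.$$
Given $\mathcal D$ and $E=1$, the task has law $\sigma$, and it has entropy at most $\log N$ once $\omega$ is known. As in (C.3), Lemma E.3 bounds the information on this event below by $\frac d2\log(m/k)-\log N-Ck$. Thus $R_{\rm KL}(m)\ge-\Lambda/2-Ck$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Step 1: Compare the two norms.**

Let $T=(2n+1)^{2k}$ and $t\le n$. Under $P_\sigma^t$, the count vector $y$ has probability
$$\frac{t!}{(k/2)^{\overline t}}\prod_i4^{-y_i}\binom{2y_i}{y_i}\ge(t+1)^{-d}(2t+1)^{-k}\ge\frac1T.$$
All the laws involved depend on $x$ only through its counts. So (B.4) and Cauchy–Schwarz give, for every signed $\mu$,
$$\|P_\mu^t\|_1^2\le\sum_{l\le t}\lambda_l(t)\|\mu_l\|_2^2\le T\|P_\mu^t\|_1^2.\tag{D.1}$$

**Step 2: Prove the upper bound.**

Let $\mu=\pi-\hat\pi_{\rm ML}$. There are $D=\binom{m+d}{d}$ count vectors of length $m$. Let $\Delta$ be the KL divergence from their empirical law to their true law. Bounding KL by the chi-square divergence gives $\mathbb E\Delta\le D/N$.

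By (5.1), the divergence from the empirical law to the fitted law is at most $\Delta$. Two applications of Pinsker's inequality give
$$\mathbb E\|P_\mu^m\|_1^2\le8D/N.\tag{D.2}$$

We split the sum in (D.1), with $t=n$, at degree $J$. We have $\lambda_l(n)\le\beta_l(n)$. The reproducing kernel $Z_{2n}$ gives $\|\mu_{\le n}\|_2^2\le4\delta_{2n}\le4T$. So the degrees $l\ge J$ contribute at most $4T\beta_J(n)$.

For $l<J$, we have $l\le m$ and $\lambda_l(m)\ge(1+\frac k{2m})^{-l}\beta_l(m)\ge e^{-k/2}\beta_l(m)$. The ratio $\beta_l(n)/\beta_l(m)$ increases in $l$, and $N\beta_{J-1}(m)\ge1$. Since $J\le n$,
$$\frac{\lambda_l(n)}{\lambda_l(m)}\le e^{k/2}N\beta_{J-1}(n)\le2n\,e^{k/2}N\beta_J(n).$$
Applying (D.1) at both lengths and then (D.2),
$$\mathbb E\|P_\mu^n\|_1^2\le T\beta_J(n)\big(4+16n\,e^{k/2}D\big)\le4T^2\beta_J(n).$$
The last inequality uses $D\le(2n+1)^{k-1}$ and $n,k\ge2$. Taking square roots proves the upper bound.

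**Step 3: Prove the lower bounds.**

It suffices to use two tokens, for which $\lambda_l=\beta_l$. Write $u=(\cos\phi,\sin\phi)$. The function $h=\cos(2J\phi)$ belongs to $\mathcal H_J$, and $\|h\|_2^2=1/2$. Let $P_\pm^t$ be the laws generated by the priors $(1\pm h/2)\sigma$. Then
$$P_\pm^t\ge P_\sigma^t/2,\qquad P_+^t+P_-^t=2P_\sigma^t,\qquad\sum_x\frac{(P_+^t(x)-P_-^t(x))^2}{P_\sigma^t(x)}=\frac{\beta_J(t)}2.$$
It follows that $N\,\mathrm{KL}(P_+^m\|P_-^m)\le N\beta_J(m)\le1$. Every test between the two priors therefore errs with probability at least $c$ under one of them.

At length $n$, (D.1) with $k=2$ and the displayed identities give
$$\|P_+^n-P_-^n\|_1\ge\frac{\sqrt{\beta_J(n)/2}}{(2n+1)^2},\qquad\sum_x\Big(\sqrt{P_+^n(x)}-\sqrt{P_-^n(x)}\Big)^2\ge\frac{\beta_J(n)}8.$$
Le Cam's two-point argument proves both lower bounds, because KL dominates the squared Hellinger distance. ∎

### D.2 Proof of Corollary 5.2

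Stirling's formula gives $\log\beta_l(t)=-t\psi(l/t)+O(\log(t+1))$ uniformly in $l\le t$. By Theorem 5.1,
$$\log R_{\rm TV}(n)=-\tfrac n2\psi(J/n)+O(k\log n),$$
and the same formula holds for the worst-case risk of (5.1).

In the first case, (C.6) gives $J=o(m)$, and the definition of $J$ gives $m\psi(J/m)=\log N+O(\log m)$. Since $\psi(s)\sim s^2$ near zero, $J^2\sim m\log N$. In the second case, $J/m\to s$, because $\psi$ increases continuously from $0$ to $\log4$. Substitution proves both claims. ∎

### D.3 Proof of Proposition 5.3

Let $\mu=\pi-\hat\pi_{\rm ML}$, with both priors lifted symmetrically. By (C.5) and (B.3),
$$\|P_\mu^n\|_1\le C^ke^{-cmB/n}+2^{k/2}\|\mu_{\le j}\|_2.$$
Proposition B.1 gives
$$\|\mu_{\le j}\|_2\le\frac{\|M_m\mu\|_2}{\lambda_j(m)}\le\frac{\|P_\mu^m\|_1\max_x\|q_x\|_2}{\lambda_j(m)}.$$
By Proposition B.2, (D.2) and $D\le C^k(m/k)^d$, the expectation of the right side is at most
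$$C^ke^{B/8}(m/k)^{3d/4}N^{-1/2}\le C^ke^{B/8}N^{-1/4}\le C^ke^{-B/8}.$$
The last step uses $N\ge e^{B-k}$. The claim follows because $n\ge m$. ∎

## E Technical Lemmas

**Lemma E.1.** Let $P,P',G$ be distributions on a finite set, with $\mathrm{TV}(P,P')\le\tau$ and $\chi(P,G)\le W$. For $0<\varepsilon\le1/2$ and $Q=(1-\varepsilon)P'+\varepsilon G$,
$$\mathrm{KL}(P\|Q)\le4\sqrt{\tau+\varepsilon}\,\log(eW/\varepsilon).$$

*Proof.* Let $s=\mathrm{TV}(P,Q)\le\min\{1,\tau+\varepsilon\}$. Where $P\le2Q$, we have $P\log(P/Q)\le2(P-Q)_+$. These points contribute at most $2s$.

The remaining set has $P$-mass $p\le2s$. By Jensen's inequality and $\chi(P,Q)\le W/\varepsilon$, it contributes at most $p\log(W/(\varepsilon p))$. Since $p\log(1/p)\le\sqrt p$, the total is at most $2s\log(eW/\varepsilon)+\sqrt{2s}$. ∎

**Lemma E.2.** Let $\mu$ be a probability measure on $S$, let $f$ be a probability density, and let $0<r\le1$. With the convention $0/0=0$,
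$$\chi\big(P_\mu^n,P^n_{A_{2r}f}\big)\le C^k\max\{1,nr^2/k\}^{d/2}\int\frac{(A_r\mu)^2}{f}\,\mathrm d\sigma.$$

*Proof.* Put $s=\min\{n^{-1/2},r/\sqrt k\}$. For $u\in S$, let $E(u)$ consist of the points $u'=(u+z)/|u+z|$, where $\operatorname{sign}(u_i)z_i\in[0,s]$ for every $i$ and $\operatorname{sign}(0)=1$. Projection onto the unit ball is a contraction, so $E(u)\subset\mathrm{Cap}(u,r)$.

The points $u+z$ fill a cube of volume $s^k$, which lies between radii $1$ and $1+s\sqrt k\le2$. In polar coordinates, this shows that $E(u)$ has surface area at least $s^d/(2^d\sqrt k)$. The area of $S$ is at most $C^kk^{-d/2}$. Hence $\sigma(E(u))\ge c^k(s\sqrt k)^d$.

For $u'\in E(u)$, the inequality $(1+t)^{-2}\le1-2t+3t^2$, valid for $t\ge0$, gives
$$\chi(P_u^1,P_{u'}^1)\le\big(1+2\langle u,z\rangle+|z|^2\big)\big(1-2\langle u,z\rangle+3|z|^2\big)\le e^{4|z|^2}.$$
Thus $\chi(P_u^n,P_{u'}^n)\le e^{4k}$.

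Define two laws for $(u,w,u',x)$.

- Under $\mathbb P$, draw $u\sim\mu$. Given $u$, independently draw $w$ uniformly from $\mathrm{Cap}(u,r)$, $u'$ uniformly from $E(u)$, and $x\sim P_u^n$.
- Under $\mathbb Q$, draw $w\sim f$. Given $w$, independently draw $u\sim\mathbb P(\cdot\mid w)$ and $u'$ uniformly from $\mathrm{Cap}(w,2r)$. Then draw $x\sim P^n_{u'}$.

Their $x$-marginals are the two laws in the statement. We may assume that the integral in the statement is finite. Then, $\mathbb P$-almost surely,
$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\frac{A_r\mu(w)}{f(w)}\cdot\frac{v(2r)}{\sigma(E(u))}\cdot\frac{P_u^n(x)}{P^n_{u'}(x)}.$$
The middle factor is at most $C^k\max\{1,nr^2/k\}^{d/2}$. Under $\mathbb P$, the last factor has conditional mean at most $e^{4k}$, and $w$ has density $A_r\mu$. Taking the expectation and applying data processing for $\chi$ completes the proof. ∎

**Lemma E.3.** If $u\sim\sigma$ and $X\sim P_u^n$, then $I(X;u)\ge\frac d2\log(n/k)-Ck$.

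*Proof.* Let $\hat\theta$ be the empirical token frequencies, $\hat u=(\sqrt{\hat\theta_i})_i$, and $u^+=(|u_i|)_i$. Then
$$\mathbb E|\hat u-u^+|^2\le\mathbb E\sum_i(\hat\theta_i-\theta_i)^2/\theta_i\le k/n.$$
For any conditional density $g$ relative to $\sigma$, we have $I(X;u)\ge\mathbb E\log g(u\mid X)$. Take $g$ proportional to $\exp(-n|u^+-\hat u|^2)$. Summing over orthants and shells, its normalizing constant is at most
$$2^k\sum_{i\ge0}e^{-ik}\,v\big(\sqrt{(i+1)k/n}\big)\le C^k(k/n)^{d/2}.$$
Substitution proves the claim. ∎

**Lemma E.4 (Akhiezer, 1956).** Let $F$ be $2\pi$-periodic, real on the real line, and analytic with $|F|\le M$ on the strip $|\operatorname{Im}z|<y$. For every integer $\ell\ge1$, some real trigonometric polynomial of degree less than $\ell$ approximates $F$ uniformly on $\mathbb R$ within $(8/\pi)Me^{-\ell y}$.
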